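# Information Diffusion Kernels for the Multivariate Normal

Claude

*Autonomous unpublished manuscript*

## Abstract

The information diffusion kernel is computed, in every dimension, for the normal family with unknown mean and unrestricted covariance. The formula shows that an elementary kernel, built from the covariance of the mixture of two distributions, commutes exactly with the heat flow of the Fisher metric. Iterating this kernel $k$ times recovers the normalized heat flow at time $t$ within $0.55\,t/k^2$ in operator norm, whatever the dimension. A converse is proved for multivariate elliptical models: an affine invariant divergence whose exponentials commute with the heat flow exists precisely when the Fisher geometry is that of the normal or the Cauchy family.

## 1 Introduction

Images, signals and point clouds are often summarized by a mean vector and a covariance matrix. Learning from such summaries calls for a kernel on the family of normal distributions. Lafferty and Lebanon [14] proposed a canonical kernel for any statistical model, the heat kernel of its Fisher information metric, and named it the information diffusion kernel.

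Explicit formulas for these kernels have relied on the model being a symmetric space, or part of one. This covers the spherical normal [14], the sphere containing the multinomial [20], and the normal family with known mean [2]. The full normal family on $\mathbb R^n$ is not symmetric when $n\ge2$ [9], and no closed form is known even for its geodesic distance [18]. For difficult models, [14] suggests substituting a kernel $e^{-\beta J}$, where $J$ is the squared distance or a divergence. The justification is local and asymptotic, and gives no comparison of the resulting function spaces.

In this paper we ask what the diffusion kernel of the full normal family is, and when a substitute $e^{-\beta J}$ can commute with the diffusion exactly. Our starting point is the observation of Kobayashi [12], following Eriksen [6], that geodesics of the normal family are projections of geodesics in a larger symmetric space. We project kernels along the same map. This produces the heat kernel, together with a commuting family of substitutes. The substitutes turn out to be powers of the inverse generalized variance kernel, which Cuturi, Fukumizu and Vert [4] introduced for unrelated reasons.

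Section 2 describes the geometry and derives the diffusion kernel and its behavior for large times. Section 3 proves the commutation and the dimension-free bounds. Section 4 determines which elliptical families admit a commuting substitute, and Section 5 relates the results to earlier work.

## 2 Normal Geometry and Its Diffusion Kernel

Let $M$ be the set of parameters $\theta=(\mu,\Sigma)$ of nondegenerate normal distributions on $\mathbb R^n$. It has dimension $d=n(n+3)/2$. Its Fisher metric and volume element are

$$g=d\mu^T\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big[(\Sigma^{-1}d\Sigma)^2\big],\qquad d\theta=2^{-n/2}(\det\Sigma)^{-(n+2)/2}\,d\mu\,d\Sigma, \tag{1}$$

where in the volume element $d\Sigma=\prod_{i\le j}d\Sigma_{ij}$. Affine changes of the data act transitively by isometries. The information diffusion kernel $K_t$ is the kernel of $e^{t\Delta}$ with respect to $d\theta$.

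For two parameters put

$$C=\tfrac12(\Sigma+\Sigma')+\tfrac14(\mu-\mu')(\mu-\mu')^T,\qquad D(\theta,\theta')=\log\frac{\det C}{\sqrt{\det\Sigma\,\det\Sigma'}}. \tag{2}$$

Thus $C$ is the covariance of the equal mixture of the two distributions. Taylor expansion gives $D=\frac14\operatorname{dist}^2+O(\operatorname{dist}^3)$.

Throughout, $A$ and $B$ denote skew-symmetric $n\times n$ matrices, $dB=\prod_{i<j}dB_{ij}$, and

$$N=\frac{n(n-1)}2,\qquad w(\theta)=(\det\Sigma)^{-(n-1)/4},\qquad \kappa=\frac{n(n^2-1)}8,\qquad \lambda_0=\frac{n(n^2+2)}{24}.$$

### 2.1 The Grassmannian

Give $\mathbb R^n\oplus\mathbb R\oplus\mathbb R^n$ the bilinear form $x^Tz'+z^Tx'-yy'$. Its positive definite $n$-planes make up the symmetric space
$$X=SO_0(n,n+1)/(SO(n)\times SO(n+1)).$$
Two planes have hyperbolic angles $r_1\ge\dots\ge r_n\ge0$: the $\cosh r_j$ are the singular values of the matrix of products between orthonormal bases. We normalize the squared distance to be $2\sum r_j^2$.

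A positive plane meets the subspace $x=0$ trivially. It is therefore the column span of a unique matrix

$$\begin{pmatrix}I\\ \mu^T\\ \Sigma+\frac12\mu\mu^T+2A\end{pmatrix},$$

whose Gram matrix is $2\Sigma>0$. This gives global coordinates $(\theta,A)$ on $X$. The matrix of products between two such bases is $2(C+B)$, where $B=A'-A+\frac14(\mu'\mu^T-\mu\mu'^T)$. Hence the angles $r=r(\theta,\theta',B)$ are given by

$$\cosh r_j=\text{the $j$th singular value of }\ \Sigma^{-1/2}(C+B)\,\Sigma'^{-1/2}. \tag{3}$$

In particular $\sum_j\log\cosh r_j=D+\log\det(I+C^{-1}B)$. Expanding both sides to second order shows that the metric of $X$ is

$$g+2\operatorname{tr}(\Sigma^{-1}\omega\,\Sigma^{-1}\omega^T),\qquad \omega=dA+\tfrac14(d\mu\,\mu^T-\mu\,d\mu^T). \tag{4}$$

So $(\theta,A)\mapsto\theta$ is a Riemannian submersion, as found in [12], and the volume element of $X$ is $2^Nw^2\,dA\,d\theta$.

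By (3), the following maps are isometries:
$$(\mu,\Sigma,A)\mapsto(L\mu,L\Sigma L^T,LAL^T),\qquad (\mu,\Sigma,A)\mapsto\big(\mu+v,\Sigma,A+A_0+\tfrac14(v\mu^T-\mu v^T)\big).$$
For $L$ lower triangular with positive diagonal $\ell_1,\dots,\ell_n$, they generate the solvable group of an Iwasawa decomposition. Its root characters are $\ell_i$, and $\ell_i\ell_j^{\pm1}$ for $i>j$. Each has multiplicity one, so the half sum of the roots has coordinates $\rho_j=j-\frac12$. Note that $|\rho|^2/2=\kappa+\lambda_0$.

Writing $\Sigma=LL^T$ with $L$ of this form, define the plane waves

$$\chi_\nu(\theta,A)=\prod_j\ell_j^{\,\rho_j+i\nu_j},\qquad \nu\in\mathbb R^n.$$

Let $\theta_0=(0,I)$ and $o=(\theta_0,0)$. The spherical function $\varphi_\nu(r)$ is the invariant average of $\chi_\nu$ over the points at angles $r$ from $o$. A kernel $f$ on $X$ is *radial* if it depends only on $r$, and its transform is $\hat f(\nu)=\int_Xf(o,x)\chi_\nu(x)\,dx$. We use the same symbol for a kernel and its integral operator.

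The next theorem collects the standard facts that we need; see [1, 11]. In it, $u$ runs over the $n^2$ numbers $\nu_j$ and $(\nu_i\pm\nu_j)/2$, $i<j$.

**Theorem 1.** *(1) Bounded solutions of the heat equation on $X$ are determined by their initial values. The heat kernel is*

$$h_t(r)=\gamma_n\int_{\mathbb R^n}e^{-t(|\nu|^2+|\rho|^2)/2}\,\varphi_\nu(r)\prod_u u\tanh(\pi u)\;d\nu, \tag{5}$$

*where $\gamma_n^{-1}=(4\pi)^{n(n+1)/2}\int e^{-|\nu|^2/2}\prod_u|u|\,d\nu$. Its transform is $\hat h_t(\nu)=e^{-t(|\nu|^2+|\rho|^2)/2}$.*

*(2) The nonnegative radial kernels with $\hat f(0)<\infty$ are closed under composition and commute. Each is bounded on $L^2(X)$, and the unitary Helgason–Fourier transform turns it into multiplication by $\hat f$.*

*(3) $|\varphi_\nu(r)|\le\varphi_0(r)\le \mathrm{const}\cdot(1+|r|)^{n^2}\exp\big(-\sum_j(n-j+\frac12)r_j\big)$.*

### 2.2 The Multivariate Normal

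A radial kernel $f$ on $X$ gives a symmetric kernel on $M$,

$$Tf(\theta,\theta')=2^Nw(\theta)w(\theta')\int f\big(r(\theta,\theta',B)\big)\,dB. \tag{6}$$

As an operator, $(Tf)\phi=w\cdot f(\phi/w)$, where $\phi/w$ is regarded as a function on $X$. For nonnegative kernels, Tonelli's theorem therefore gives the pointwise identity

$$T(f\circ f')=Tf\circ Tf'. \tag{7}$$

**Theorem 2.** *The information diffusion kernel of the normal family on $\mathbb R^n$ is*

$$K_t(\theta,\theta')=\frac{2^{n(n-1)/2}\,e^{n(n^2-1)t/8}}{(\det\Sigma\,\det\Sigma')^{(n-1)/4}}\int_{B^T=-B}h_t\big(r(\theta,\theta',B)\big)\,dB, \tag{8}$$

*with $r$ given by (3) and $h_t$ by (5).*

*Proof.* The gradient of $\log\det\Sigma$ generates the flow $\Sigma\mapsto e^{2s}\Sigma$. By (1) it has squared length $2n$ and divergence $-n$. Hence $\Delta(\det\Sigma)^\alpha=(2n\alpha^2-n\alpha)(\det\Sigma)^\alpha$, and in particular $\Delta w=\kappa w$. It follows that

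$$\mathcal L:=w^{-2}\operatorname{div}(w^2\nabla\,\cdot\,)=w^{-1}(\Delta-\kappa)\,w .$$

By Doob's transform [10, Chapter 9], the heat kernel of $\mathcal L$ with respect to $w^2d\theta$ is $e^{-\kappa t}K_t(\theta,\theta')/(w(\theta)w(\theta'))$.

By (4), the gradient on $X$ of a function of $\theta$ is the horizontal lift of its gradient on $M$, and the components of this lift do not depend on $A$. Taking the divergence with respect to $w^2dA\,d\theta$ shows that the Laplacian of $X$ acts on such functions as $\mathcal L$.

For $\phi\in C_c^\infty(M)$, the function $e^{t\mathcal L}\phi$ thus lifts to a bounded solution of the heat equation on $X$. By uniqueness it equals $h_t\phi$. So for every $\theta$ we have $K_t(\theta,\cdot)=e^{\kappa t}Th_t(\theta,\cdot)$ almost everywhere. Both kernels are symmetric and, using (7), satisfy the semigroup identity pointwise. Equality almost everywhere at time $t/2$ therefore gives equality everywhere at time $t$. $\square$

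For $n=1$ there is no integration over $B$, and (8) is the kernel of the hyperbolic plane used in [14]. For all $n$, the formula determines the behavior at large diffusion times.

**Corollary 3.** *The kernel $T\varphi_0$ is finite and positive, and there is a constant $\gamma_n'>0$ such that*

$$K_t(\theta,\theta')\sim\gamma_n'\;t^{-n(2n+1)/2}\,e^{-\lambda_0t}\;T\varphi_0(\theta,\theta')\qquad(t\to\infty). \tag{9}$$

*Proof.* Substitute $\nu/\sqrt t$ for $\nu$ in (5), and use $0\le u\tanh(\pi u)\le\pi u^2$. This shows that $t^{n(2n+1)/2}e^{t|\rho|^2/2}h_t$ is at most $\gamma_n'\varphi_0$ and converges to it, where $\gamma_n'=\gamma_n\int e^{-|\nu|^2/2}\prod_u(\pi u^2)\,d\nu$. By dominated convergence, (9) holds wherever $T\varphi_0$ is finite.

First take $\theta=\theta'=\theta_0$. Let $\zeta_1\ge\dots\ge\zeta_{\lfloor n/2\rfloor}$ be the paired singular values of $B$, so that $\cosh r_{2j-1}=\cosh r_{2j}=(1+\zeta_j^2)^{1/2}$. In polar coordinates, $dB$ has density proportional to

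$$\prod_{i<j}(\zeta_i^2-\zeta_j^2)^2\prod_j\zeta_j^{2(n-2\lfloor n/2\rfloor)}\ \le\ \prod_j\zeta_j^{2n-4j}. \tag{10}$$

Theorem 1(3) bounds $\varphi_0$ by $\prod_j(1+\zeta_j^2)^{-(n-2j+1)}$, up to logarithmic factors. The integral therefore converges.

For general points, positive definiteness and homogeneity give $K_t(\theta,\theta')\le K_t(\theta_0,\theta_0)$. Fatou's lemma then gives $T\varphi_0(\theta,\theta')\le T\varphi_0(\theta_0,\theta_0)<\infty$. $\square$

## 3 Spectral Bounds for a Closed-Form Kernel

In this section we compare $K_t$ with the elementary kernels $e^{-\beta D}$. We show that they too are of the form $Tf$, which reduces the comparison to an inequality between functions of $\nu$.

We first recall Gindikin's beta integral, a consequence of the gamma integral for the cone of positive matrices [7, Chapter VII].

**Theorem 4.** *If all the arguments of $\Gamma$ below have positive real part, then, with absolute convergence,*

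$$\int_{\Sigma>0}\frac{\prod_j\ell_j^{2\sigma_j}}{\det(I+\Sigma)^{\alpha}}\,\frac{d\Sigma}{(\det\Sigma)^{(n+1)/2}}=\pi^{N/2}\prod_{j=1}^n\frac{\Gamma(\sigma_j-\frac{j-1}2)\,\Gamma(\alpha-\sigma_j-\frac{n-j}2)}{\Gamma(\alpha-\frac{j-1}2)}. \tag{11}$$

We also need to carry operator inequalities from $X$ to $M$. The argument is the usual one in transference theory [3].

**Lemma 5.** *Let $f$ be a difference of two kernels as in Theorem 1(2). Then $Tf$ is bounded on $L^2(M)$, and $\inf\hat f\le Tf\le\sup\hat f$ in the operator order.*

*Proof.* Let $\phi\in C_c(M)$ be real, and let $\Omega_R$ be the Euclidean ball of radius $R$ in the skew-symmetric matrices. The function
$$F_R(\theta,A)=(2^N|\Omega_R|)^{-1/2}\,\frac{\phi(\theta)}{w(\theta)}\,1_{\Omega_R}(A)$$
has the same $L^2$ norm as $\phi$. Hence $\langle fF_R,F_R\rangle$ lies between $\|\phi\|^2\inf\hat f$ and $\|\phi\|^2\sup\hat f$.

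Written as an integral over $(\theta,\theta',B)$, this inner product is the integral for $\langle (Tf)\phi,\phi\rangle$ with one extra factor. That factor is the fraction of $\Omega_R$ covered by its translate by $A'-A$, which lies in $[0,1]$ and tends to $1$ as $R\to\infty$. Fatou's lemma, applied to $|f|$ and $|\phi|$, shows that the integral without this factor converges absolutely. Dominated convergence completes the proof. $\square$

Given $t>0$, define $a>0$, $\beta$ and $Z$ by

$$\sum_{m=0}^\infty\frac1{(a+m)^2}=2t,\qquad \beta=2a+\frac n2,\qquad Z=\frac{2^{n\beta}\pi^{n(n+1)/4}\,\Gamma(a)^{2n}}{\prod_{j=0}^{n-1}\Gamma(\beta-j/2)}. \tag{12}$$

Since $1/a\le2t\le1/a+1/a^2$, we have $\beta=1/t+O(1)$ as $t\to0$. Set

$$Q_t(\theta,\theta')=\frac{e^{-\beta D(\theta,\theta')}}Z=\frac1Z\left(\frac{\sqrt{\det\Sigma\,\det\Sigma'}}{\det C}\right)^{\beta}. \tag{13}$$

**Theorem 6.** *The operators $Q_t$ are bounded on $L^2(M)$, and they commute with one another and with the heat semigroup. For all $n\ge1$, $t>0$ and integers $k\ge1$,*

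$$0\ \le\ (Q_{t/k})^k-e^{t(\Delta+\lambda_0)}\ \le\ \frac4{e^2}\,\frac t{k^2} \tag{14}$$

*in the operator order. Moreover, $e^{-\beta D}-Ze^{\lambda_0t}K_t$ is a positive definite kernel. For fixed $n$ it is $O(t)$ as $t\to0$, uniformly on $M\times M$.*

*Proof.* Put $s=\beta+(n-1)/2>n-\frac12$. Since $\det(I+B)=\prod_j(1+\zeta_j^2)$, the constant $c_s=2^N\int\det(I+B)^{-s}dB$ is finite by (10). Define the radial kernel
$$f_t(r)=(c_sZ)^{-1}\prod_j(\cosh r_j)^{-s}.$$
By (3), $\prod_j\cosh r_j=\det(C+B)/\sqrt{\det\Sigma\det\Sigma'}$. The substitution $B=C^{1/2}B'C^{1/2}$ in (6) has Jacobian $(\det C)^{(n-1)/2}$, and gives

$$Tf_t=Q_t. \tag{15}$$

Integrating first over $A$, we obtain $\hat f_t(\nu)=\int_MQ_t(\theta_0,\theta)\,w(\theta)\chi_\nu(\theta)\,d\theta$. Here
$$e^{-\beta D(\theta_0,\theta)}=2^{n\beta}(\det\Sigma)^{\beta/2}\det(I+\Sigma+\tfrac12\mu\mu^T)^{-\beta}.$$
Because $\beta>n/2$,

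$$\int\det(I+\Sigma+\tfrac12\mu\mu^T)^{-\beta}d\mu=(2\pi)^{n/2}\,\frac{\Gamma(\beta-n/2)}{\Gamma(\beta)}\,\det(I+\Sigma)^{1/2-\beta}.$$

The remaining integral is (11) with $\alpha=\beta-\frac12$ and $\sigma_j=a+\frac{j-1}2+\frac{i\nu_j}2$. Collecting constants and using Euler's product for $\Gamma$ yields

$$\hat f_t(\nu)=\prod_{j=1}^n\frac{|\Gamma(a+i\nu_j/2)|^2}{\Gamma(a)^2}=\prod_{j=1}^n\prod_{m=0}^\infty\Big(1+\frac{\nu_j^2}{4(a+m)^2}\Big)^{-1}. \tag{16}$$

In particular $\hat f_t(0)=1$. Boundedness now follows from Lemma 5, and commutation from Theorem 1(2), (7) and (8).

To prove (14), let $a$ correspond to the time $t/k$. Put $x=t|\nu|^2/2$ and $p_m=1/(2t(a+m)^2)$. Then $k\sum_mp_m=1$, and $p_0\le2t/k^2$ because $1/a\le2t/k$. From (16),

$$e^{-x}\ \le\ \hat f_{t/k}(\nu)^k\ \le\ \prod_m(1+p_mx)^{-k}\ \le\ (1+p_0x)^{-1/p_0}. \tag{17}$$

The three inequalities use, in order, $1+y\le e^y$, then $\prod_j(1+y_j)\ge1+\sum_jy_j$, and finally the concavity bound $\log(1+p_mx)\ge(p_m/p_0)\log(1+p_0x)$. Next, with $y=\log(1+px)$,

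$$\frac{\partial}{\partial p}(1+px)^{-1/p}=e^{-y/p}\,\frac{y-1+e^{-y}}{p^2}\le\frac12\Big(\frac yp\Big)^2e^{-y/p}\le\frac2{e^2}.$$

So the two ends of (17) differ by at most $2e^{-2}p_0\le4e^{-2}t/k^2$. By Theorem 2, $e^{t(\Delta+\lambda_0)}$ is the image under $T$ of $e^{t|\rho|^2/2}h_t$, whose transform is $e^{-x}$. Lemma 5 and (7) now give (14).

For $k=1$, the lower bound in (14) shows that the continuous kernel $e^{-\beta D}-Ze^{\lambda_0t}K_t$ is positive definite. It is therefore bounded in absolute value by its diagonal value $1-Ze^{\lambda_0t}K_t(\theta_0,\theta_0)$. This is $O(t)$, because $Z=(4\pi t)^{d/2}(1+O(t))$ by Stirling's formula, while $K_t(\theta_0,\theta_0)=(4\pi t)^{-d/2}(1+O(t))$. $\square$

By Aronszajn's inclusion theorem, the reproducing kernel Hilbert space of $e^{-\beta D}$ contains that of $K_t$. Evaluating this substitute takes three determinants and requires no geodesics.

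## 4 Elliptical Families

We now ask how special the commutation in Theorem 6 is. Consider an elliptical family, with densities
$$(\det\Sigma)^{-1/2}\exp\big(-\Lambda((x-\mu)^T\Sigma^{-1}(x-\mu))\big),$$
where $\Lambda$ is smooth and the Fisher information is finite and nondegenerate. Its metric is [16]

$$g=b_0\,d\mu^T\Sigma^{-1}d\mu+\frac b2\operatorname{tr}\big[(\Sigma^{-1}d\Sigma)^2\big]+\frac{b-1}4\big[\operatorname{tr}(\Sigma^{-1}d\Sigma)\big]^2, \tag{18}$$

where $b_0>0$ and
$$b=\frac{4\,\mathbb E_{\theta_0}\big[|x|^4\Lambda'(|x|^2)^2\big]}{n(n+2)}>\frac n{n+2}.$$
Rescaling the coordinate $\mu$ changes $b_0$ and preserves affine invariance, so only $b$ matters. The normal family has $b=1$. Student's family with $q$ degrees of freedom has $b=(n+q)/(n+q+2)$, and $q=1$ is the Cauchy family. In this section $\Delta$ and $\operatorname{dist}$ refer to (18).

By an *invariant divergence* we mean a smooth affine invariant function $J$, defined near the diagonal of $M\times M$, that equals a positive multiple of $\operatorname{dist}^2$ up to $O(\operatorname{dist}^3)$. It need not be symmetric. We say that it *commutes with diffusion* if

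$$\Delta_\theta\,e^{-\beta J}=\Delta_{\theta'}\,e^{-\beta J}\qquad\text{for all }\beta>0. \tag{19}$$

If a smooth kernel defines a bounded operator commuting with $e^{t\Delta}$, it satisfies this differential equation, as one sees by differentiating at $t=0$ against test functions. Condition (19), or even the same equation for two values of $\beta$, is equivalent to

$$|\nabla_\theta J|^2=|\nabla_{\theta'}J|^2,\qquad \Delta_\theta J=\Delta_{\theta'}J. \tag{20}$$

The obstruction to (20) comes from the geodesic flow. The integrality condition that appears in the next proof is familiar from the study of generalized Toda lattices by Kozlov and Treshchev [13].

**Lemma 7.** *Let $n\ge2$ and $b\notin\{1,\frac{n+1}{n+3}\}$. Let $F$ be an affine invariant function on $TM$ that is polynomial in the velocity and constant along geodesics. Then $F$ is a polynomial in the squared speed.*

*Proof.* Put $c=(1-b)/((n+2)b-n)$. Then $c>-1/(n+2)\ge-\frac14$, and the two excluded values of $b$ correspond to $c=0$ and $c=1$. Thus $2/(1+c)$ is not an integer.

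Identify velocities with covectors $\xi^Td\mu+\operatorname{tr}(\Xi\,d\Sigma)$. After rescaling $\mu$ and $g$, the geodesic Hamiltonian is

$$H=\xi^T\Sigma\xi+\tfrac12\operatorname{tr}\big[(\Sigma\Xi)^2\big]+\tfrac c2\tau^2,\qquad\tau=\operatorname{tr}(\Sigma\Xi).$$

Hamilton's equations give
$$\dot\xi=0,\qquad \dot\Sigma=\Sigma\Xi\Sigma+c\tau\Sigma,\qquad \dot\Xi=-\xi\xi^T-\Xi\Sigma\Xi-c\tau\Xi.$$
Along a geodesic choose a factorization $\Sigma=LL^T$ with $\dot L=\frac12(\Sigma\Xi+c\tau I)L$. Then $v=L^T\xi$ and $P=L^T\Xi L$ satisfy

$$\dot v=\tfrac12(P+c\tau I)v,\qquad \dot P=-vv^T,\qquad \tau=\operatorname{tr}P. \tag{21}$$

By affine invariance, $F$ is an $O(n)$-invariant polynomial $F(v,P)$, and it is conserved by (21).

Restrict $F$ to the points
$$v=\sqrt x\,e_1,\qquad P=\operatorname{diag}(p)+\sqrt y\,(e_1e_2^T+e_2e_1^T).$$
Invariance under sign changes makes the restriction a polynomial $G(p,x,y)$. Add to (21) the infinitesimal rotation $(\Omega v,\Omega P-P\Omega)$, with $\Omega=\frac12\sqrt y\,(e_1e_2^T-e_2e_1^T)$. The resulting vector field still annihilates $F$, and it is tangent to this set of points. It reads

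$$\dot x=\langle\alpha_0,p\rangle x,\qquad\dot y=\langle\alpha_1,p\rangle y,\qquad\dot p=-x\alpha_0-y\alpha_1, \tag{22}$$

where $\alpha_0=e_1$, $\alpha_1=e_2-e_1$, and $\langle p,p'\rangle=p^Tp'+c(\sum p_i)(\sum p_i')$. This inner product is positive definite, with $\langle\alpha_0,\alpha_0\rangle=1+c$ and $\langle\alpha_0,\alpha_1\rangle=-1$.

Write $p=z\alpha_0+u$ with $u\perp\alpha_0$, and replace $x$ by the coordinate $\mathcal E=x+\frac12\langle p,p\rangle$. At $y=0$ the vector field (22) is $-x\,\partial_z$. Expand $G=G_0+yG_1+\cdots$. The conservation law at order $y^0$ says that $G_0=f(\mathcal E,u)$ for a polynomial $f$. At order $y^1$ it says that $R=G_1-\partial_{\mathcal E}f$ satisfies

$$\Big(\frac{1+c}2z^2+\frac12\langle u,u\rangle-\mathcal E\Big)\partial_zR+\big(\langle\alpha_1,u\rangle-z\big)R=\partial_{\alpha_1^\perp}f. \tag{23}$$

Here $\alpha_1^\perp$ is the component of $\alpha_1$ orthogonal to $\alpha_0$, and the last derivative acts on $u$.

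Suppose $R\ne0$ has degree $k$ in $z$. The coefficient of $z^{k+1}$ on the left of (23) is the leading coefficient of $R$ times $k(1+c)/2-1$, which is nonzero. But the right side does not involve $z$. Hence $R=0$ and $\partial_{\alpha_1^\perp}f=0$.

Consequently $F(0,\operatorname{diag}p)=f(\frac12\langle p,p\rangle,u)$ is invariant under the $\langle\cdot,\cdot\rangle$-rotations of the plane spanned by $e_1,e_2$. By permutation symmetry the same holds for every pair $e_i,e_j$. The generators of these rotations span the orthogonal Lie algebra, so $F(0,\operatorname{diag}p)=\Psi(\frac12\langle p,p\rangle)$ for a polynomial $\Psi$.

Thus $F-\Psi(H)$ is conserved and vanishes when $v=0$. Every solution of (21) is bounded, since $H$ is a positive definite form in $(v,P)$. As $\dot\tau=-|v|^2$, every solution has a limit point with $v=0$. Therefore $F=\Psi(H)$. $\square$

**Theorem 8.** *An elliptical family in dimension $n\ge2$ has an invariant divergence that commutes with diffusion if and only if it has the geometry of the normal family, $b=1$, or of the Cauchy family, $b=\frac{n+1}{n+3}$. For every other $b$, the only affine invariant differential operators commuting with $\Delta$ are the polynomials in $\Delta$.*

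*Proof.* If $b=1$, rescale $\mu$ so that $b_0=1$ and apply Theorem 6 to $D$. If $b=\frac{n+1}{n+3}$, then after rescaling, (18) is the metric of the symmetric space $SL(n+1)/SO(n+1)$ in the coordinates of [15]. The geodesic symmetry about the midpoint of two points exchanges them, so $\operatorname{dist}^2$ satisfies (20).

Now let $b$ take any other value. If an invariant differential operator commutes with $\Delta$, its principal symbol is conserved by the geodesic flow. By Lemma 7, subtracting a multiple of a power of $\Delta$ lowers its order. Induction proves the last assertion.

Suppose that $J$ satisfies (20). Put $\sigma=\frac12\operatorname{dist}^2$, and normalize $J=\sigma+O(\operatorname{dist}^3)$. We claim that for every $k\ge3$ there is a polynomial $\Psi$ with $\Psi(0)=0$ and $\Psi'(0)=1$ such that

$$E:=J-\Psi(\sigma)=O(\operatorname{dist}^k). \tag{24}$$

This holds for $k=3$. Assume it for $k$, and write $E(\theta,\exp_\theta V)=E_k(V)+O(|V|^{k+1})$, where $E_k$ is an invariant homogeneous polynomial of degree $k$.

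In a chart, $\partial_\theta E=O(\operatorname{dist}^{k-1})$ and $(\partial_\theta+\partial_{\theta'})E=O(\operatorname{dist}^k)$. Hence $|\nabla_{\theta'}E|^2-|\nabla_\theta E|^2=O(\operatorname{dist}^{2k-1})$. Take a geodesic $\gamma$, and set $\theta=\gamma(s)$ and $\theta'=\gamma(s+\epsilon)$. Then $\nabla_\theta\sigma=-\epsilon\dot\gamma(s)$ and $\nabla_{\theta'}\sigma=\epsilon\dot\gamma(s+\epsilon)$. The first equation in (20) becomes

$$0=2\Psi'(\sigma)\,\epsilon\,\partial_s\big[E(\gamma(s),\gamma(s+\epsilon))\big]+O(\epsilon^{2k-1})=2\epsilon^{k+1}\frac d{ds}E_k(\dot\gamma(s))+O(\epsilon^{k+2}).$$

So $E_k$ is conserved. By Lemma 7 it vanishes if $k$ is odd, and is a multiple of $|V|^k$ if $k$ is even. Absorbing it into $\Psi$ proves the claim.

Next let $\mathrm r(s)=\operatorname{Ric}(\dot\gamma(s),\dot\gamma(s))$. In normal coordinates the volume density is
$$1-\tfrac16\operatorname{Ric}(V,V)-\tfrac1{12}(\nabla_V\operatorname{Ric})(V,V)+O(|V|^4).$$
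Applying this at each end of the geodesic gives, up to $O(\epsilon^4)$,

$$\Delta_{\theta'}\sigma=d-\tfrac13\epsilon^2\,\mathrm r(s)-\tfrac14\epsilon^3\,\mathrm r'(s),\qquad \Delta_\theta\sigma=d-\tfrac13\epsilon^2\,\mathrm r(s+\epsilon)+\tfrac14\epsilon^3\,\mathrm r'(s).$$

With $k=6$ in (24), it follows that

$$\Delta_{\theta'}J-\Delta_\theta J=-\tfrac16\epsilon^3\,\mathrm r'(s)+O(\epsilon^4). \tag{25}$$

By the second equation in (20), the Ricci form is conserved. Lemma 7 makes it a constant multiple of $g$.

It remains to compute this form in one family of directions. The points with $\mu=0$ and $\Sigma$ diagonal are the fixed set of the coordinate sign changes, and form a flat totally geodesic submanifold. Consider the geodesic $\Sigma=e^{sY}$ in it, with $Y=\operatorname{diag}(y)$. The translation of the data in $x_i$ gives a Jacobi field of length proportional to $e^{-sy_i/2}$. For $i>j$, the shear of $x_i$ by $x_j$ gives one of length proportional to $e^{s(y_j-y_i)/2}$.

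These fields span the normal space. They transform by distinct nontrivial characters of the group of sign changes, so their directions are orthogonal and parallel. The Jacobi equation then yields

$$\operatorname{Ric}(Y,Y)=-\tfrac14\sum_iy_i^2-\tfrac14\sum_{i>j}(y_i-y_j)^2=-\tfrac14\big[(n+1)\operatorname{tr}(Y^2)-(\operatorname{tr}Y)^2\big]. \tag{26}$$

This is proportional to (18) only if $\frac{b-1}{2b}=-\frac1{n+1}$, that is, $b=\frac{n+1}{n+3}$. This contradiction completes the proof. $\square$

The same calculation shows that for the normal family with $n\ge2$, the geodesic approximation $e^{-\operatorname{dist}^2/4t}$ does not commute with $\Delta$ for any $t$. Indeed, when $c=0$ the relation $G_0=f(\mathcal E,u)$ forces a conserved invariant polynomial to be even in $p_1$ at $v=0$. The form (26) is not, so (25) is not identically zero for $J=\sigma$.

## 5 Discussion

The divergence $D$ might be taken for a convenient approximation to the squared Fisher distance. Our results show that it is tied to the heat flow in a way the distance is not: its exponentials commute with the flow, and dominate the diffusion kernel in the positive definite order. Among Student families of dimension at least two, a commuting invariant divergence exists only at one degree of freedom and in the normal limit.

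The closest earlier work is [12], which uses the submersion (4) to study geodesics and obtains a Lax pair of Toda type. The kernel $e^{-D}$ is the normalized kernel of [4], and the positive definiteness of its powers for $\beta>n/2$ already follows from results on determinant kernels [7, 19]. The kernels $f_t$ on $X$ are Berezin kernels, whose transforms are known [17]. Commuting integral operators with products of gamma functions as eigenvalues also occur for the Toda lattice, where they are called Baxter operators [8]. The condition on the Ricci tensor arising from (25) is classical [5]. To our knowledge, the formula (8), its consequences (9) and (14), the commutation of $e^{-\beta D}$ with the Fisher Laplacian, and Theorem 8 are new.

Formula (8) is an integral representation, and is costly to evaluate for large $n$. The sampling methods of [2] for symmetric spaces may be useful there, although we have run no experiments. The bound (14) is independent of the dimension, but the constant in the pointwise estimate of Theorem 6 is not. Finally, Theorem 8 excludes commuting divergences and operators for the remaining elliptical families, and leaves open whether their diffusion kernels have useful representations of some other kind.
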